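# Learning Complementarities under a Workload Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

A manager who forms pairs may have many agents, but can give each of them only a limited number of tasks. We ask how much of a weighted stochastic block model with $K$ latent types and binary outcomes can be learned when each agent performs at most $d$ tasks. The number of agents is unlimited and the network may be designed adaptively. We impose no condition on type shares or on the separation between types.

Every such model is identified if and only if $d\ge 2K-1$. For all smaller workloads, we determine the largest diameter of the identified set up to universal constants. With $L=\min\{d,\log(2+K/d)\}$, it is $L/d$ in root mean square and $\sqrt L/d$ in cut distance. The output of the optimal network is identified to within $O((\log K)^6/d)$, which is sharp up to logarithmic factors. The first two rates follow from a sharp, dimension-free comparison of discrete distributions with equal moments.

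**Keywords:** Adaptive network formation, weighted stochastic block model, workload constraint, partial identification, method of moments.

## 1 Introduction

Firms and platforms decide who works with whom, and usually observe only what each pair produces. Xu and Zhou (2025) model this situation by a weighted stochastic block model (WSBM), in which a pair's outcome depends on the latent types of its members. Their decision-maker forms the network in batches, subject to a *workload constraint* on every agent. The constraint remains in their later formulation (Xu and Zhou (2026)).

The theory in Xu and Zhou (2025) lets the workload grow with the logarithm of the number of agents. With turnover or a short horizon, however, each agent's total workload stays bounded however large the organization becomes. Individual types then remain uncertain. Can the decision-maker still learn the *complementarities*, and the output that optimal pairing would deliver? If not, how far from the truth can she remain after the best possible experiment?

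We answer these questions for $K$ types and $d$ tasks per agent. The table gives the largest discrepancy between two models that no policy can distinguish, with $L=\min\{d,\log(2+K/d)\}$.

| Object | $d\le 2K-2$ | $d\ge 2K-1$ |
|---|---|---|
| Complementarities, in root mean square | $\asymp L/d$ | $0$ |
| Output between subpopulations (cut distance) | $\asymp\sqrt L/d$ | $0$ |
| Output of the optimal network | positive, $O((\log K)^6/d)$ | $0$ |

Exact identification thus needs a workload linear in $K$, while approximate identification needs only a polylogarithmic one. The first two rates depend on $K$ through the ratio $K/d$, and they drop from order $1/d$ to zero at the threshold. Adaptivity does not shrink the identified set.

This paper relates to three literatures. Allman et al. (2011), Bonhomme (2021) and Jochmans (2024) give conditions for point identification of block models. The number $2K-1$ is classical for mixtures (Teicher (1963), Vandermeulen and Scott (2019)), and Theorem 1 is its network counterpart. Our main contribution concerns workloads below that threshold.

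The second literature is on graphons. The inverse counting lemma of Borgs et al. (2008), applied to networks on $d+1$ agents, bounds the cut distance by $O(1/\sqrt{\log d})$. For large random networks of average degree $d$, the known estimation bounds are of order $\sqrt{(\log K)/d}$ in root mean square (Klopp et al. (2017)) and $d^{-1/2}$ in cut distance (Klopp and Verzelen (2019)). We show that designed networks attain at most the square of the first bound. They improve the order of the second exactly when $\log K=o(d)$. Our lower bounds hold against every design.

The third literature compares distributions with equal moments. On an interval, $d$ moments determine a distribution to Wasserstein distance $O(1/d)$ (Kong and Valiant (2017), Tian et al. (2017)). On the ball of $\mathbb R^k$, the approximation theorem of Newman and Shapiro (1964) gives $O(k/d)$. Doss et al. (2023) treat $K$ atoms in high dimension using $2K-1$ moments. In our problem the dimension can be as large as $K$ and fewer moments are available. Proposition 2 gives the sharp bound for this case, which we have not found in the literature.

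Section 2 describes the model, and Section 3 reduces identification to a moment problem. Section 4 states the main results, Section 5 gives an example, and Section 6 concludes. Proofs are in Appendix A.

## 2 Network Formation with Bounded Workload

### 2.1 Setup

There are $n$ agents whose latent types $Z_1,\dots,Z_n\in[K]$ are i.i.d. with law $\pi$. A task assigned to distinct agents $i$ and $i'$ succeeds with probability $\theta_{Z_iZ_{i'}}$, independently of the past given the types. The matrix $\theta\in[0,1]^{K\times K}$ is symmetric. We write $\mathcal M_K$ for the set of models $M=(\pi,\theta)$, and ignore types with zero share. Throughout, $K,d\ge2$, and $c,C$ are positive universal constants that may change between appearances.

**Assumption 1** (Bounded Workload). *Each batch of pairs is chosen, possibly at random, using only earlier pairs and outcomes. Over all batches, each agent takes part in at most $d$ tasks.*

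Batches may consist of single tasks, and pairs may be repeated.

### 2.2 The Identified Set and Its Diameter

We write $M\sim_d M'$ if the two models generate the same law of the data for every $n$ and every policy satisfying Assumption 1. The equivalence class of $M$ in $\mathcal M_K$ is its *identified set*.

Type labels have no meaning, so we compare models through a coupling $\gamma$ of $\pi$ and $\pi'$. Draw $(Z_1,Z_1')$ and $(Z_2,Z_2')$ independently from $\gamma$, and set $D=\theta_{Z_1Z_2}-\theta'_{Z_1'Z_2'}$. The usual graphon distances are

$$
\delta_p=\min_\gamma\,(\mathbb E|D|^p)^{1/p}\quad(p=1,2),\qquad
\delta_\square=\min_\gamma\max_{0\le f,g\le1}\big|\mathbb E[D\,f(Z_1,Z_1')\,g(Z_2,Z_2')]\big|.
$$

They are pseudometrics with $\delta_\square\le\delta_1\le\delta_2$. The cut distance $\delta_\square$ measures the discrepancy in total output between any two subpopulations.

The *oracle output* is

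$$
v(M)=\max\Big\{\sum_{a,b}\psi(a,b)\theta_{ab}:\ \psi\ge0\text{ has both marginals equal to }\pi\Big\}.
$$

This is the oracle problem of Xu and Zhou (2025) with equal workloads and no clipping. Put $\delta_v=|v(M)-v(M')|$. Our objects of interest are the diameters

$$
\Delta_\bullet(K,d)=\sup\{\delta_\bullet(M,M'):M,M'\in\mathcal M_K,\ M\sim_dM'\},\qquad\bullet\in\{2,\square,v\}.
$$

## 3 Identification via Moments

For a simple graph $F$, let $t(F,M)=\mathbb E\prod_{ii'\in F}\theta_{Z_iZ_{i'}}$. We say that two laws on a Euclidean space *agree to order $d$* if every polynomial of degree at most $d$ has the same mean under both.

**Proposition 1.** *The following are equivalent.*

*(i) $M\sim_dM'$.*

*(ii) $t(F,M)=t(F,M')$ for every simple graph $F$ of maximum degree at most $d$.*

*(iii) There are vectors $x_a,x'_a$ in a Euclidean space and a symmetric bilinear form $B$ such that $\theta_{ab}=B(x_a,x_b)$ and $\theta'_{ab}=B(x'_a,x'_b)$, and the laws of $X=x_Z$ and $X'=x'_{Z'}$ agree to order $d$. Here $Z\sim\pi$ and $Z'\sim\pi'$.*

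*When these hold, the representation can be chosen so that*

$$
|X|,|X'|\le1,\qquad \mathbb E\,B(u,X)^2=\mathbb E\,B(u,X')^2=|u|^2\quad\text{for all }u. \tag{3.1}
$$

The proof uses a known argument from invariant theory; see Schrijver (2008), and Cai and Young (2025) for graphs of bounded degree. The proposition gives the diameters a statistical meaning.

**Corollary 1.** *Let $R_n$ be the minimax risk over $\mathcal M_K$ for the loss $\delta_\bullet$, optimized over policies and estimators. Then $R_n\ge\Delta_\bullet/2$ for every $n$, and $\limsup_nR_n\le\Delta_\bullet$. The upper bound is achieved by one batch without repeated pairs.*

**Remark 1.** For outcomes in $[0,1]$ with conditional means $\theta_{ab}$, the expected product of the outcomes on $F$ is still $t(F,M)$. All our upper bounds therefore apply to the matrix of means.

## 4 Main Results

### 4.1 When the Model Is Point Identified

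**Theorem 1.**

*(i) Suppose the rows of $\theta$ span an affine space of dimension $r\ge1$, and $d\ge2(K-r)+1$. Then $\delta_2(M,M')=0$ for every $M'$ in the identified set of $M$. For each $1\le r\le K-1$, this fails for some such $M$ when $d=2(K-r)$.*

*(ii) Each of $\Delta_2$, $\Delta_\square$ and $\Delta_v$ is zero if and only if $d\ge2K-1$.*

### 4.2 When the Model Is Partially Identified

Recall that $L=\min\{d,\log(2+K/d)\}$.

**Theorem 2.** *For all $2\le d\le2K-2$,*

$$
c\,\frac Ld\le\Delta_2(K,d)\le C\,\frac Ld,\qquad
c\,\frac{\sqrt L}d\le\Delta_\square(K,d)\le C\,\frac{\sqrt L}d .
$$

In particular, as $K\to\infty$, we have $\Delta_2\to0$ if and only if $d/\log K\to\infty$. The upper bounds rest on the following comparison, which holds in every dimension.

**Proposition 2.** *Let $\mu$ and $\nu$ be laws on a Euclidean unit ball that have at most $K$ atoms each and agree to order $d$.*

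*(i) Some coupling satisfies $\mathbb E|X-X'|^2\le CL^2/d^2$.*

*(ii) Some coupling satisfies $\mathbb E\langle u,X-X'\rangle^2\le CL/d^2$ for all unit vectors $u$.*

The lower bounds in Theorem 2 imply that both parts are sharp for $d\le2K-2$.

The ratio $K/d$ appears because equality of moments forces the support of $\mu-\nu$ to behave like a curve of degree $K/d$. Such a set can be projected into $O(\log(2+K/d))$ dimensions with little distortion. Conversely, the extremal models consist of a tight cluster of types, together with about $d$ rare types on a line through each of them. The rare types cancel the higher moments that would reveal the cluster.

### 4.3 The Output of the Optimal Network

Theorem 2 does not control $v$. An optimal policy may use only a $1/K$ fraction of the type pairs, and an error confined to those pairs is almost invisible in mean square. A separate argument is needed.

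**Theorem 3.** *For all $K,d\ge2$, we have $\Delta_v(K,d)\le C(\log K)^6/d$. If $d\le2K-6$, then $\Delta_v(K,d)\ge cL/d$.*

Thus a polylogarithmic workload reveals the gain from optimal pairing, uniformly over all production functions. A workload of order $\log K$ can leave it uncertain by a constant.

## 5 An Example

Take $K=d=2$ and consider

$$
\pi=\big(\tfrac12,\tfrac12\big),\quad\theta=\frac18\begin{pmatrix}5+2\sqrt2&7\\7&5-2\sqrt2\end{pmatrix};
\qquad
\pi'=\big(\tfrac13,\tfrac23\big),\quad\theta'=\begin{pmatrix}1&1\\1&7/16\end{pmatrix}.
$$

Both matrices have the form $1-(1-s)(1-s')/4$ in a scalar trait $s$. The trait takes the values $\pm1/\sqrt2$ in the first model and $1,-1/2$ in the second. It has mean $0$ and variance $1/2$ in both, so no policy distinguishes the models.

Random pairing yields $3/4$ in each model, but optimal pairing yields $7/8$ and $13/16$. The gain from sorting therefore differs by a factor of two. A third task per agent removes the ambiguity.

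## 6 Conclusion

The workload constraint limits what can be learned about complementarities, whatever the number of agents and however the network is adapted. We have determined this limit up to constants in root mean square and in cut distance. For the oracle output, the exact logarithmic factor remains open, and for $2K-5\le d\le2K-2$ our lower bound gives only positivity. The results concern identification: we do not bound the number of agents needed to approach these limits.

## A Proofs

We use the following published results.

**(R1)** The tensors fixed by an orthogonal group are spanned by those that pair up the indices and place the identity matrix on each pair (Weyl (1939)).

**(R2)** Let $S$ be finite, and let $U,V\subset\mathbb R^S$ be subspaces containing the constants. Write $UV$ for the span of pointwise products, and $\operatorname{St}(W)=\{f:fW\subset W\}$. Then $\dim UV\ge\dim U+\dim V-\dim\operatorname{St}(UV)$. This is Kneser's theorem for codes (Mirandola and Zémor (2015)).

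**(R3)** Let $\mathcal U=-\mathcal U$ be a finite set of unit vectors with covering numbers $N(\epsilon)$. If $\Gamma$ has $k$ rows and i.i.d. $\mathcal N(0,1/k)$ entries, then
$$\mathbb E\max_{u\in\mathcal U}\big||\Gamma u|-1\big|\le Ck^{-1/2}\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon$$
(Vershynin (2018), Theorems 8.1.3 and 9.1.1).

**(R4)** A polynomial of degree $j$ bounded by $1$ on $[-1,1]$ satisfies $|p(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^j$ on $\mathbb C$. This bound is at most $e^{j|z|}$, and at most $(2|z|)^j$ for real $|z|\ge1$. On $[-1,1]$, the best uniform approximation of degree $j$ has error at most $C/j$ for a 1-Lipschitz function, and at least $c/j$ for $|s|$. The error attains its maximum modulus with alternating signs at $j+2$ points (DeVore and Lorentz (1993)).

### A.1 Proofs of Proposition 1 and Corollary 1

*Proof that (iii) implies (i).* The probability of a complete history is a factor depending only on the policy, times the expectation of a product with one term per task. That term is $B(x_{Z_i},x_{Z_{i'}})$ or $1-B(x_{Z_i},x_{Z_{i'}})$. The product has degree at most $d$ in each agent's vector. Replacing the vectors by their primed versions, one agent at a time, leaves its expectation unchanged. □

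*Proof that (i) implies (ii).* The number $t(F,M)$ is the probability that all tasks succeed on the fixed network $F$. □

*Proof that (ii) implies (iii).* Diagonalize $\theta$ on $L^2(\pi)$. This gives $\theta_{ab}=\langle\varphi_a,\Lambda\varphi_b\rangle$, with $\Lambda$ diagonal and invertible and $\mathbb E\varphi_Z\varphi_Z^\top=I$. For a cycle of length $l\ge3$, we have $t=\operatorname{tr}\Lambda^l$. These power sums determine the nonzero eigenvalues, so we may use the same $\Lambda$ for $M'$.

Let $\Pi_\lambda$ be the eigenprojections of $\Lambda$, and let $\mathcal G$ be the product of the orthogonal groups of its eigenspaces. Put $m_j=\mathbb E\varphi_Z^{\otimes j}$ and $m=(m_1,\dots,m_d)$. By (R1) on each eigenspace, the $\mathcal G$-invariant tensors are spanned by pairings with some $\Pi_\lambda$ on each pair. The inner product of such a tensor with $m_{j_1}\otimes\dots\otimes m_{j_k}$ is

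$$
\mathbb E\prod_{e=ii'}\langle\varphi_{Z_i},\Pi_{\lambda_e}\varphi_{Z_{i'}}\rangle, \tag{A.1}
$$

where $e$ runs over the edges of a multigraph, possibly with loops, with degrees $j_1,\dots,j_k\le d$.

Each $\Pi_\lambda$ is a linear combination of powers $\Lambda^l$ with $l\ge3$. Placing $\Lambda^l$ on an edge amounts to subdividing it into $l$ edges. Hence (A.1) is a linear combination, with coefficients depending only on $\Lambda$, of numbers $t(F,M)$ covered by (ii). It is therefore the same for both models.

For Haar-distributed $g\in\mathcal G$, averaging over $g$ is the orthogonal projection onto the invariant tensors. So the bounded random vectors $gm$ and $gm'$ have equal moments, hence equal laws and equal supports. Thus $m'=g_0m$ for some $g_0\in\mathcal G$. Set

$$x_a=\Lambda\varphi_a,\qquad x'_a=\Lambda g_0^{-1}\varphi'_a,\qquad B(x,y)=\langle x,\Lambda^{-1}y\rangle .$$

This gives (iii). Finally, $|x_a|^2=\sum_b\pi(b)\theta_{ab}^2\le1$ and $B(u,X)=\langle u,\varphi_Z\rangle$, and likewise for $M'$. This gives (3.1). □

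*Proof of Corollary 1.* The lower bound follows from the triangle inequality applied to two equivalent models.

The differences $t(F,M)-t(F,M')$ are polynomials in the parameters. By Hilbert's basis theorem, finitely many graphs $F_1,\dots,F_s$ suffice in (ii) on $\mathcal M_K$. Fill the network with equally many disjoint copies of each. The fraction of copies of $F_j$ on which all tasks succeed estimates $t(F_j,M)$ consistently, uniformly in $M$.

Let $\hat M$ minimize the largest discrepancy from these fractions. Then $\max_j|t(F_j,\hat M)-t(F_j,M)|\to0$ in probability, uniformly in $M$. Since $\mathcal M_K$ is compact and $\delta_\bullet$ is continuous, a small enough value of this maximum implies $\delta_\bullet(\hat M,M)\le\Delta_\bullet+\epsilon$. The loss is bounded, so the claim follows. □

### A.2 Proof of Theorem 1

We first construct a pair of models from Chebyshev quadrature rules.

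**Lemma 1.** *For $k\ge2$, there are $M,M'\in\mathcal M_k$ with $M\sim_{2k-2}M'$, $\delta_\square\ge1/(32(2k-1))$ and $\delta_v>0$.*

*Proof.* Let $s=\cos((2j+1)\pi/(2k))$ with $j$ uniform modulo $2k$, and let $s'=\cos(2\pi j/(2k-1))$ with $j$ uniform modulo $2k-1$. Each takes $k$ values. The Chebyshev polynomial $T_l$ has mean zero under both laws for $1\le l\le2k-2$, while $T_{2k-1}$ has means $0$ and $1$. Let a pair with traits $s_1,s_2$ succeed with probability $1-(1-s_1)(1-s_2)/4$. Proposition 1, with the vectors $(1,s)$, gives $M\sim_{2k-2}M'$.

The function $(1-s^2)T_{2k-3}(s)$ is $(2k-1)$-Lipschitz on $[-1,1]$, and equals $-T_{2k-1}/4$ plus terms of lower degree. So every coupling has $\mathbb E|s-s'|\ge1/(4(2k-1))$. Since $\mathbb E[D\mid Z_1,Z_1']=(s_1-s_1')/4$, taking $g=1$ and $f$ an indicator gives the bound on $\delta_\square$.

Finally, $v=\frac34+\frac14\max\mathbb E[-s_1s_2]\le\frac34+\frac14\mathbb Es^2$, with equality exactly when the trait has a symmetric law. The law of $s$ is symmetric. The law of $s'$ is not, since it charges $1$ but not $-1$. □

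*Proof of Part (i).* Let $\mu,\nu$ be the laws of $X,X'$ in (3.1). They have equal covariances, so both supports have affine dimension $r$. On either support, the polynomials of degree at most $j$ form a space of dimension $r+1$ when $j=1$. This dimension increases strictly with $j$ until the space contains all functions. It therefore contains all functions when $j=K-r$.

Agreement to order $2j$ shows that $p\mapsto p$, for $\deg p\le j$, defines a unitary map $L^2(\mu)\to L^2(\nu)$ fixing $1$. Agreement to order $2j+1$ shows that this map commutes with multiplication by each coordinate. Hence all moments agree, and $\mu=\nu$. This is the flat extension argument of Curto and Fialkow (1996).

For sharpness, take the models of Lemma 1 with $k=K-r+1$. Add to both the same $r-1$ new types, each succeeding surely with its own type and never with another. The rows now have affine dimension $r$, and Proposition 1 gives equivalence at $d=2(K-r)$. The laws of an agent's mean output still differ, so $\delta_2>0$. □

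*Proof of Part (ii).* If $d\ge2K-1$, the preceding argument gives $\mu=\nu$ when $r\ge1$. When $r=0$, both laws have zero variance and the same mean. All three distances then vanish. The converse is Lemma 1. □

### A.3 Proof of Proposition 2

The first lemma uses Fourier mollification, as in Diakonikolas et al. (2010).

**Lemma 2.** *If two laws on the unit ball of $\mathbb R^k$ agree to order $d$, some coupling satisfies $\mathbb E\langle u,X-X'\rangle^2\le C\min\{k,d\}/d^2$ for all unit vectors $u$.*

*Proof.* Put $N=\lfloor d/2\rfloor+1$. Let $\chi$ be a radial function with $\|\chi\|_2=1$, and let $f$ be its unitary inverse Fourier transform. Let $W$ have density $|f|^2$. By Plancherel's theorem, $\mathbb E\langle u,W\rangle^2=\|\nabla\chi\|_2^2/k=:\sigma^2$. Define

$$\eta=\sup_{|x|\le1}\frac{\|\langle\cdot,x\rangle^N\chi\|_2}{N!}.$$

We use two choices of $\chi$.

- Take $\chi(\omega)\propto(1-|\omega|/R)_+^k$ with $R=N/e^2$. Then $\eta\le R^N/N!\le e^{-N}$. A beta integral gives $\sigma^2=\frac{k}{R^2}\cdot\frac{3k(3k-1)}{2k(2k-1)}\le3k/R^2$.
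- Take $\chi^2$ to be the $\mathcal N(0,b^2I)$ density with $b^2=N/(2e^3)$. Then $\eta^2\le(2b^2)^N/N!\le e^{-2N}$ and $\sigma^2=1/(4b^2)$.

The translate $f(\cdot-x)$ has Fourier transform $e^{-i\langle\omega,x\rangle}\chi(\omega)$. Replace the exponential by its Taylor polynomial of degree $N-1$, and call the resulting function $f_x$. Then $\|f(\cdot-x)-f_x\|_2\le\eta$, so the squared moduli differ by at most $3\eta$ in $L^1$.

For each $y$, the function $x\mapsto|f_x(y)|^2$ is a polynomial of degree at most $d$, and has the same mean under both laws. With $W,W'$ independent noise of density $|f|^2$, the variables $X+W$ and $X'+W'$ are therefore within total variation $3\eta$. Couple them maximally. When they coincide, $X-X'=W'-W$, and otherwise $|X-X'|\le2$. Hence $\mathbb E\langle u,X-X'\rangle^2\le4\sigma^2+12e^{-N}$. The better choice of $\chi$ gives the claim. □

Assume now that $\mu\ne\nu$. We couple their common part identically and renormalize the remainders. We may thus assume that $\mu$ and $\nu$ have disjoint supports, whose union $S$ has at most $2K$ points. Let $\mathcal P_j\subset\mathbb R^S$ consist of the restrictions of polynomials of degree at most $j$.

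**Lemma 3.** *With $\kappa=3|S|/d$, we have $\kappa\ge3$ and $\dim\mathcal P_j\le\kappa j$ for all $j\ge1$.*

*Proof.* The stabilizer $H=\operatorname{St}(\mathcal P_d)$ is a subalgebra of $\mathbb R^S$ containing $1$. It therefore consists of the functions that are constant on the blocks of a partition of $S$.

For a block $A$, we have $1_A\mathcal P_d\subset\mathcal P_d$, so the nonzero measure $1_A(\mu-\nu)$ annihilates $\mathcal P_d$. On a set of at most $d+1$ points, every function is a polynomial of degree at most $d$. Hence $|A|\ge d+2$. This gives $\kappa\ge3$ and $\dim H\le|S|/d$.

For $i\le d$, the identity $\mathcal P_d=\mathcal P_i\mathcal P_{d-i}$ gives $\operatorname{St}(\mathcal P_i)\subset H$. Let $j\le d$ and $q=\lfloor d/j\rfloor\ge d/(2j)$. Repeated use of (R2) yields

$$|S|\ge\dim\mathcal P_{qj}\ge q(\dim\mathcal P_j-\dim H).$$

So $\dim\mathcal P_j\le(2j+1)|S|/d\le\kappa j$. For $j>d$, the bound is trivial. □

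**Lemma 4.** *For every matrix $A$, there is a matrix $\Gamma$ with $k\le C\log(2+K/d)$ rows such that $\|\Gamma A\|_F\le2\|A\|_F$ and*

$$\tfrac12|A(x-x')|\le|\Gamma A(x-x')|\le\tfrac32|A(x-x')|\qquad(x,x'\in S).$$

*Proof.* Let $\mathcal U$ be the set of normalized nonzero vectors $A(x-x')$. We bound its covering numbers by a rank argument of the kind used by Alon (2009).

For $\epsilon\le1$, take a maximal family $u_1,\dots,u_N\in\mathcal U$ with $|u_a\pm u_b|\ge\epsilon$ for $a\ne b$. Then $|\langle u_a,u_b\rangle|\le1-\epsilon^2/2$. With $j=\lceil2\epsilon^{-2}\log(2N)\rceil$, the matrix $(\langle u_a,u_b\rangle^j)$ is strictly diagonally dominant, so it has rank $N$.

Up to scaling of the rows, its columns are restrictions of the functions $(x,x')\mapsto\langle A(x-x'),u_b\rangle^j$. These lie in $\mathcal P_j\otimes\mathcal P_j$, so Lemma 3 gives $N\le(\kappa j)^2$. Since $\log(2N)\le CN^{1/4}$, it follows that $N\le(C\kappa/\epsilon^2)^4$.

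The points $\pm u_a$ form an $\epsilon$-cover of $\mathcal U$. The integral in (R3) is thus at most $C\sqrt{\log\kappa}$. With $k=\lceil C\log\kappa\rceil$, Markov's inequality gives the two-sided bound with probability at least $3/4$. Since $\mathbb E\|\Gamma A\|_F^2=\|A\|_F^2$, the Frobenius bound also holds with probability at least $3/4$. □

*Proof of Part (i).* The claim is trivial if $L=d$. Otherwise, apply Lemma 4 with $A=I$, and fix $x_0\in S$. The affine map $x\mapsto\Gamma(x-x_0)/3$ sends $S$ injectively into the unit ball of $\mathbb R^k$, and preserves agreement to order $d$. Apply Lemma 2 to the images and sum over the $k$ coordinates. This gives $\mathbb E|X-X'|^2\le4\mathbb E|\Gamma(X-X')|^2\le Ck^2/d^2$. □

*Proof of Part (ii).* If $L=d$, use Lemma 2 directly. Otherwise, fix a positive semidefinite $Q$ of trace one, and apply Lemma 4 with $A=Q^{1/2}$. Let $\Pi$ be the orthogonal projection onto the row space of $\Gamma A$, which has dimension at most $k$. Couple $\Pi X$ and $\Pi X'$ by Lemma 2, and extend this to a coupling of $X$ and $X'$. Then

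$$
\mathbb E\langle X-X',Q(X-X')\rangle\le4\,\mathbb E|\Gamma A\Pi(X-X')|^2\le C\|\Gamma A\|_F^2\frac k{d^2}\le\frac{CL}{d^2}.
$$

The left side is bilinear in $Q$ and the coupling, and both range over compact convex sets. By the minimax theorem, a single coupling works for every $Q$. Take $Q=uu^\top$. □

### A.4 Proof of Theorem 2

*Proof of the upper bounds.* Use the representation (3.1). Every coupling of $X$ and $X'$ lifts to a coupling of the types, and

$$D=B(X_1-X_1',X_2)+B(X_1',X_2-X_2').$$

By (3.1), $(\mathbb ED^2)^{1/2}\le2(\mathbb E|X-X'|^2)^{1/2}$. Proposition 2(i) gives the bound on $\Delta_2$.

If $|g|\le1$, then (3.1) and the Cauchy–Schwarz inequality show that $z\mapsto\mathbb E[gB(z,X_2)]$ equals $\langle z,u\rangle$ for some $|u|\le1$. The first term of $D$ thus contributes at most $\mathbb E|\langle u,X-X'\rangle|$ to the cut distance. The second term is treated in the same way. Proposition 2(ii) gives the bound on $\Delta_\square$. □

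For the lower bounds, the following lemma supplies the rare types.

**Lemma 5.** *Let $1\le q<d$ and $h=q/(e^2d)$. There is a signed measure $\tau$ on $[-1,1]$, with at most $d$ atoms, such that*

$$\int s^j\,d\tau=h^j\quad(q<j\le d),\qquad\int(|s|+h)\,d|\tau|\le2he^{-q}.$$

*Proof.* Equip the span of $s^{q+1},\dots,s^d$ with the norm $\max_{[-1,1]}|p(s)|/(|s|+h)$. Let $p(s)=s\tilde p(s)$ have norm at most one, and put $b=\max_{[-1,1]}|\tilde p|$. Then $|\tilde p|\le2$ on $h\le|s|\le1$.

By (R4), $|\tilde p(z)|\le be^q$ on the circle $|z|=q/d$. The maximum principle for $\tilde p(z)/z^q$ gives $|\tilde p(s)|\le be^q(hd/q)^q=be^{-q}$ for $|s|\le h$. Hence $b\le2$ and $|p(h)|\le2he^{-q}$.

Evaluation at $h$ therefore has dual norm at most $2he^{-q}$. The dual unit ball is the convex hull of the functionals $p\mapsto\pm p(s)/(|s|+h)$. Carathéodory's theorem gives a representation with at most $d-q+1$ points. □

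We use *two-sided models* $M(\alpha,\beta)$. Half of the agents have a trait $x\sim\alpha$ in $[-1,1]^k$, and the other half have a trait $y\sim\beta$ with $\|y\|_1\le1$. A pair from opposite sides succeeds with probability $(1+\langle x,y\rangle)/2$, and a pair from the same side always fails. These models have three properties.

- **(P1)** If $\alpha$ and $\alpha'$ agree to order $d$, then $M(\alpha,\beta)\sim_dM(\alpha',\beta)$. This is Proposition 1 with the vectors $(1,x,0,0)$ and $(0,0,1,y)$.
- **(P2)** The oracle output is $\frac12+\frac12\max\mathbb E\langle x,y\rangle$, with the maximum over couplings of $\alpha$ and $\beta$. Indeed, same-side pairs have equal mass on the two sides and can be rematched across at no loss.
- **(P3)** If $\alpha$ and $\alpha'$ can be coupled with $\mathbb E\|x-x'\|_\infty\le\epsilon$, then $M(\alpha,\beta)$ and $M(\alpha',\beta)$ are within $\epsilon$ in each of $\delta_1$, $\delta_\square$ and $\delta_v$.

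*Proof of the lower bounds.* Let $L_0\ge30$ be a large universal constant. If $L\le L_0$, Lemma 1 with $k=\lceil d/2\rceil+1\le K$ suffices. Assume $L>L_0$, and set

$$q=\lfloor L/30\rfloor,\qquad k=40q,\qquad h=q/(e^2d).$$

*Step 1: two equivalent models.* Let $\nu_0$ be uniform on $\{\pm1\}^k$. By Carathéodory's theorem, some law $\mu_0$ on the cube agrees with $\nu_0$ to order $q$ and has at most $\sum_{j\le q}\binom kj\le(40e)^q\le e^{k/8}$ atoms.

Take $\tau=\tau_+-\tau_-$ from Lemma 5, and let $\varepsilon_h$ be the point mass at $h$. Write $\rho\cdot\mu$ for the image of $\rho\otimes\mu$ under $(s,x)\mapsto sx$. Define the probability laws

$$
\alpha\propto(\varepsilon_h+\tau_-)\cdot\mu_0+\tau_+\cdot\nu_0,\qquad
\alpha'\propto(\varepsilon_h+\tau_-)\cdot\nu_0+\tau_+\cdot\mu_0 .
$$

For a homogeneous polynomial $p$ of degree $j\le d$, the difference of its means is proportional to

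$$\Big(h^j-\int s^j\,d\tau\Big)\int p\,d(\mu_0-\nu_0).$$

The second factor vanishes for $j\le q$, and the first for $j>q$. Hence $M(\alpha,\beta)\sim_dM(\alpha',\beta)$ for every $\beta$.

If $\beta$ has at most $2^k$ atoms, the number of types in each model is at most $(d+2)2^k\le2de^{0.93L}\le d(e^L-2)\le K$.

Define the *cluster models* $M_0=M(\varepsilon_h\cdot\mu_0,\beta)$ and $M_0'=M(\varepsilon_h\cdot\nu_0,\beta)$. Moving the mass contributed by $\tau$ into the cluster costs at most $\int(|s|+h)\,d|\tau|$. By (P3), the two equivalent models are within $2he^{-q}$ of $M_0$ and $M_0'$, respectively.

*Step 2: the cluster models are far apart.* Let $\beta$ be uniform on the basis vectors $e_1,\dots,e_k$. Then $M_0$ has at most $e^{k/8}+k\le e^{k/4}$ types. Fix any coupling of the types of $M_0$ and $M_0'$.

Condition on the event, of probability $1/2$, that $Z_1'$ is on the first side. Its trait is then $h\xi$, with $\xi$ uniform on the cube. Let $\tilde\xi$ be a conditionally independent copy of $\xi$ given $Z_1$.

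Since $\mathbb Ee^{\langle u,\xi\rangle}\le e^{|u|^2/2}$, Jensen's inequality shows that the mean of $\xi$ given an event of probability $p$ has squared norm at most $2\log(1/p)$. Averaging over the values of $Z_1$ gives $\mathbb E|\mathbb E[\xi\mid Z_1]|^2\le k/2$. Therefore

$$\mathbb E|\xi-\tilde\xi|^2\ge k,\qquad\mathbb E\|\xi-\tilde\xi\|_1\ge k/2,\qquad\mathbb E|\xi-\tilde\xi|\ge\sqrt k/2 .$$

For any functions $\Phi$ and $\phi$, the triangle inequality gives

$$\mathbb E|\Phi(Z_1)-\phi(\xi)|\ge\tfrac12\,\mathbb E|\phi(\xi)-\phi(\tilde\xi)|. \tag{A.2}$$

With probability $1/(2k)$, the type $Z_2'$ has trait $e_i$ on the second side, and then $D=\theta_{Z_1Z_2}-(1+h\xi_i)/2$. Apply (A.2) for each value of $(Z_2,Z_2')$. Unconditionally, we obtain

$$\mathbb E|D|\ge\frac h{16k}\,\mathbb E\|\xi-\tilde\xi\|_1\ge\frac h{32}.$$

For the cut distance, fix $\zeta\in\{\pm1\}^k$. Let $g=\zeta_i$ when $Z_2'$ is the second-side type $e_i$, and $g=0$ otherwise. On the conditioning event,

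$$\mathbb E[Dg\mid Z_1,Z_1']=\Phi_\zeta(Z_1)-\frac{h}{4k}\langle\zeta,\xi\rangle$$

for some function $\Phi_\zeta$. Let $f$ be the sign of this expression on that event, and zero elsewhere. By (A.2), $\mathbb E[Dfg]\ge\frac h{16k}\mathbb E|\langle\zeta,\xi-\tilde\xi\rangle|$. By Khintchine's inequality, the average over $\zeta$ is at least $ch/\sqrt k$. Splitting $f$ and $g$ into positive and negative parts loses a factor of at most four.

We have shown that $\delta_1(M_0,M_0')\ge h/32$ and $\delta_\square(M_0,M_0')\ge ch/\sqrt k$. For large $L_0$, the total perturbation $4he^{-q}$ from Step 1 is less than half of each bound. Since $\delta_2\ge\delta_1$, $h\asymp L/d$ and $k\asymp L$, the proof is complete. □

### A.5 Proof of Theorem 3

*Proof of the lower bound.* If $L>L_0$, use Step 1 above, with $\beta$ the law of $z/k$ for $z\sim\mu_0$. The maximum in (P2) equals $h$ for $M_0$. For $M_0'$, it is at most

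$$\frac hk\,\mathbb E\max_{z\in\operatorname{supp}\mu_0}\langle\xi,z\rangle\le\frac hk\sqrt{2k\cdot k/8}=\frac h2 .$$

The two equivalent models therefore have $\delta_v\ge h/4-4he^{-q}\ge cL/d$.

If $L\le L_0$, let $d'=2\lceil d/2\rceil\le2K-6$. Take $d'+2$ alternation points of the best approximation of degree $d'$ to $s_+=(s+|s|)/2$. The divided difference on these points has alternating signs and annihilates polynomials of degree at most $d'$. Its normalized positive and negative parts thus agree to order $d'$ and have $d'/2+1\le K-2$ atoms each. By (R4), we can name them $\alpha,\alpha'$ so that $\mathbb E_\alpha s_+-\mathbb E_{\alpha'}s_+\ge c/d$.

Let $\beta$ put mass $\alpha(s>0)$ at $1$ and the rest at $0$. The maximum in (P2) equals $\mathbb E_\alpha s_+$ for $\alpha$, and is at most $\mathbb E_{\alpha'}s_+$ for $\alpha'$. This gives $\delta_v\ge c/d$. □

The upper bound requires comparing the means of a maximum of linear functions. Subsampling at geometric rates is a familiar way to represent the Boolean OR by polynomials (Tarui (1993), Braverman (2010)). Our inputs are real, so we also lower the threshold at each stage. This keeps the construction bounded on every atom, including those near a threshold.

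**Lemma 6.** *Let $J=\lfloor\log_2K\rfloor+2$, and let $d$ be even with $C_0J^6\le d\le2K$, for a large universal $C_0$. Let $\mu,\nu$ have at most $K$ atoms each and agree to order $d$. Let $(\ell_a)$ be at most $K$ linear functions, all bounded in modulus by $1$ on the support of $\mu$. For any constants $u_a$, the function $\phi=\max_a(\ell_a-u_a)$ satisfies*

$$|\mathbb E_\mu\phi-\mathbb E_\nu\phi|\le CJ^6/d .$$

*Proof.* Normalize so that $\min_au_a=0$, and put $U=\max_a|\ell_a|$. Then $|\phi|\le U$. Since $\mathbb E_\nu\ell_a^d=\mathbb E_\mu\ell_a^d\le1$, both laws satisfy

$$\mathbb E[U^{d/2};U>2]\le K2^{-d/2}. \tag{A.3}$$

Set $\eta=(K+1)^{-J^2-3}$ and $w=C_1J^5/d$. We choose $C_1$ below, and then $C_0$ so that $w<1$ and $2^{-d/2}\le\eta$.

*Step 1: products of ramps.* For each $b\in\mathbb R$, there is a polynomial $p$ of degree at most $Cw^{-1}\log(1/\eta)$ with the following properties on $[-2,2]$. It takes values in $[0,1]$, is at most $\eta$ to the left of $b-w$, and is at least $1-\eta$ to the right of $b$. To obtain it, use (R4) to approximate within $1/8$ the piecewise linear function that rises from $1/4$ to $3/4$ on $[b-w,b]$. Then compose with $z\mapsto P(\mathrm{Bin}(N,z)\ge N/2)$, where $N=\lceil C\log(1/\eta)\rceil$. Choose $C_1$ so that the degree is at most $d/(2J^2)$.

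Define the *ramp* $g$ to be $0$ on $(-\infty,b-w]$, to be $1$ on $[b,\infty)$, and to be $p$ truncated to $[0,1]$ in between.

Consider a product of at most $J^2$ factors $g(\ell_a)$, with arbitrary ramps and indices. Replacing each ramp by its polynomial gives a polynomial of degree at most $d/2$. The replacement changes the product by at most $J^2\eta$ when $U\le2$, and by at most $2U^{d/2}$ when $U>2$, by (R4). By (A.3), the means of the original product under $\mu$ and $\nu$ differ by at most

$$2J^2\eta+4K2^{-d/2}\le6(K+1)^2\eta. \tag{A.4}$$

*Step 2: a bounded indicator for the maximum.* Let $S$ be the union of the two supports. Fix $b\in\mathbb R$, and put $b_j=b-jw$. Let $g_{j,a}$ be a ramp in $\ell_a$ that equals $1$ when $\ell_a-u_a\ge b_j$ and $0$ when $\ell_a-u_a\le b_{j+1}$.

We construct index sets $A_0\supset A_1\supset\dots\supset A_{J-1}$, where $A_0$ contains all indices. Call $a\in A_j$ *active* for $x\in S$ at level $j$ if $\ell_a(x)-u_a>b_{j+1}$. Call $x$ *crowded* at level $j$ if it has more than $J$ active indices there.

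Color $A_j$ at random with two colors. The probability that some crowded point has all its active indices in one color is at most $2K2^{-J}<1$. Fix a coloring for which this does not happen, and let $A_{j+1}$ be the smaller color class. Then $A_{J-1}$ is empty. Define

$$
G_j=\sum_{I\subset A_j,\ |I|\le J}(-1)^{|I|}\prod_{a\in I}g_{j,a},\qquad G=\prod_{j=0}^{J-1}G_j .
$$

If $x$ is not crowded at level $j$, the omitted terms vanish, so $G_j(x)=\prod_{a\in A_j}(1-g_{j,a}(x))\in[0,1]$.

If $x$ is crowded at some level, let $j<J-1$ be the last such level. One of its active indices $a$ lies in $A_{j+1}$, and this index has $g_{j+1,a}(x)=1$. Since $x$ is not crowded at level $j+1$, we get $G_{j+1}(x)=0$, and hence $G(x)=0$.

In both cases $G(x)\in[0,1]$, and $G(x)=0$ if $\phi(x)\ge b$. If $\phi(x)\le b-Jw$, no index is ever active and $G(x)=1$. Thus, on $S$,

$$1\{\phi\le b-Jw\}\le G\le1\{\phi<b\}.$$

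*Step 3: integration.* The function $G$ is a signed sum of at most $(K+1)^{J^2}$ products covered by (A.4). Hence, for every $b$,

$$\mu(\phi\le b-Jw)\le\nu(\phi\le b)+6/K,$$

and the same holds with $\mu$ and $\nu$ exchanged. Integrating the distribution functions over $[-2,2]$ shows that the means of $\phi$, truncated to that interval, differ by at most $Jw+24/K$. By (A.3), truncation changes each mean by at most $K\eta$. Since $d\le2K$, the total is at most $CJ^6/d$. □

*Proof of the upper bound.* We may assume that $d$ is even, by decreasing it by one if necessary. The bound is trivial for $d<C_0J^6$, and follows from Theorem 1 for $d>2K$. Otherwise, take the laws $\mu,\nu$ and the form $B$ of Proposition 1.

Let $V(\alpha,\beta)$ be the maximum of $\mathbb EB(X,Y)$ over couplings of $\alpha$ and $\beta$. Then $V$ is symmetric, $v(M)=V(\mu,\mu)$ and $v(M')=V(\nu,\nu)$. By linear programming duality,

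$$
V(\alpha,\beta)=\min_u\Big\{\sum_y\beta(y)u_y+\mathbb E_\alpha\max_y\big(B(X,y)-u_y\big)\Big\},
$$

where $y$ ranges over the support of $\beta$.

For $\beta\in\{\mu,\nu\}$, the functions $B(\cdot,y)$ take values in $[0,1]$ on that support. Lemma 6, with the roles of the laws exchanged when $\beta=\nu$, gives $|V(\mu,\beta)-V(\nu,\beta)|\le CJ^6/d$. Adding the two cases yields $|v(M)-v(M')|\le CJ^6/d\le C(\log K)^6/d$. □
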